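# Hearing the Lanczos Noise: Level Statistics of Gaussian Tridiagonal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lanczos algorithm turns a random matrix into a chain whose coefficients fluctuate weakly around a mean profile. Balasubramanian, Magan and Wu computed their mean and covariance, and found numerically that a Gaussian chain with these moments imitates the spectrum of the ensemble. We ask which other covariances would have worked, and how much of the covariance the level statistics reveal. We consider Gaussian chains whose local bands shrink smoothly and strictly, and whose covariance is nondegenerate, slowly varying and short ranged. At all but countably many energies inside the spectrum, the local statistics converge to a Brownian carousel with an explicit speed function. We then prove that the law of a carousel point process determines its speed, among continuous positive speeds on the half line that vanish at infinity. As a result, the density of states and the local statistics determine the mean profile and the power spectrum of the noise, and do not see the rest of the covariance. For a given profile and β, at most one power spectrum gives Sine$_\beta$ statistics at all these energies. For uniformly convex polynomial potentials it is the one found by Balasubramanian, Magan and Wu. Independent coefficients achieve this only for the semicircle law.

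## 1 Introduction

A statistical model of a complex Hamiltonian keeps a few features of the system and randomizes the others, so it matters which features the spectrum responds to. The Lanczos algorithm supplies natural candidates. It rewrites an $N\times N$ Hamiltonian as a chain with on-site energies $a_n$ and hoppings $b_n$. For the Gaussian β-ensembles these coefficients are independent [3]. Valkó and Virág [4] used this fact to construct the bulk limit Sine$_\beta$, which for $\beta=1,2,4$ describes Wigner–Dyson statistics.

For a general potential the coefficients are correlated. Balasubramanian, Magan and Wu [1] computed their mean and covariance by a saddle point method. They then sampled a Gaussian chain with these two moments, and saw that its spectral form factor matched that of the original ensemble.

Wigner–Dyson statistics are usually insensitive to details, so one might suspect that any reasonable noise would have passed this test. Here we ask whether that is so. More generally, *how much of the covariance of the Lanczos coefficients can be recovered from the level statistics?*

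We answer the question for Gaussian chains with smoothly and strictly shrinking bands and with nondegenerate, slowly varying, short-range covariance. Interleave the fluctuations of $a_n$ and $2b_n$ into one sequence, and let $S(x,\theta)$ be its power spectrum near $n=xN$. The density of states and the limiting local statistics determine the mean profile and the whole function $S$, and they depend on nothing else. In particular, away from countably many exceptional energies, the statistics at energy $E$ are Sine$_\beta$ exactly when

$$S(x,\theta)=\frac{v}{\pi\beta\,\rho_x(E)}\tag{1}$$

wherever a wave of energy $E$ can propagate. Here $\theta$ and $v$ are the wavenumber and velocity of that wave, and $\rho_x$ is the density of states of the part of the chain beyond $x$. For uniformly convex polynomial potentials, (1) is the power spectrum of the covariance in [1].

The passage from a chain to its level statistics builds on [4] and on the work of Killip and Stoiciu [5]. Section 5.3 of [4] discusses other mean profiles with independent noise of constant variance, and [6, 7] treat independent noise on a flat background. We allow a general profile and correlated noise, and we handle the turning point at fixed energy. For the exact ensembles with convex potential, bulk universality is proved in [9], and the tridiagonal model is analyzed at the edge in [8]. Neither result applies to the Gaussian chain.

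The main new ingredient is the reverse passage. The limits above are Brownian carousels, each labeled by a speed function $f$, and one must rule out that different speeds give the same point process. The closest result we know is the large gap asymptotics of [4, Theorem 13], which recovers the single number $\int f^2$. We recover $f$ itself, through a duality with an exclusion process. Linear equations for moments of secular functions, on which the duality rests, were used for Sine$_\beta$ in [10].

Sections 2 and 3 review the carousel and define the chains. Section 4 derives their local statistics, and Section 5 proves the inverse theorem. Section 6 combines the two and gives examples. Section 7 discusses limitations, and the appendix proves two lemmas used in Section 4.

## 2 Aspects of the Brownian carousel

A *speed* is a continuous, strictly positive probability density $f$ on $[0,\infty)$ that tends to zero at infinity. We write $t(s)=\int_0^s f$. Let $Z$ be a complex Brownian motion with independent standard real and imaginary parts. For $\lambda\in\mathbb R$, solve

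$$d\alpha_\lambda=\lambda f\,ds-\operatorname{Im}\big[(e^{i\alpha_\lambda}-1)\,dZ\big],\qquad \alpha_\lambda(0)=0.\tag{2}$$

This is the stochastic sine equation of [4], driven by $-i\bar Z$.

By [4, Proposition 9 and Remark 10], $\alpha_\lambda(s)/2\pi$ converges almost surely to an integer as $s\to\infty$. As a function of $\lambda$, the limit is the counting function of a stationary point process $\Xi_f$ of intensity $1/2\pi$. The process Sine$_\beta$ is $\Xi_f$ for

$$f(s)=\tfrac{\beta}{4}\,e^{-\beta s/4}.\tag{3}$$

## 3 Gaussian Lanczos chains

Let $H$ be the symmetric tridiagonal matrix with diagonal $a_0,\dots,a_{N-1}$ and off-diagonal $b_1,\dots,b_{N-1}$, where

$$a_n=a(n/N)+\frac{\eta_{2n}}{\sqrt N},\qquad b_n=b(n/N)+\frac{\eta_{2n-1}}{2\sqrt N}.$$

The local band at $x$ has edges $E_\pm(x)=a(x)\pm2b(x)$. Throughout, $c$ and $C$ are positive constants independent of $N$. We make two assumptions.

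**(A)** The functions $a,b$ are continuous on $[0,1]$ and $C^2$ on $[0,1)$, with $b(1)=0$. On $[0,1)$ we have $E_-'>0>E_+'$.

**(B)** The vector $\eta$ is centered Gaussian. For large $N$ its covariance matrix satisfies $K\ge c$ and $|K_{pq}|\le Ce^{-c|p-q|}$. There are continuous functions $\kappa_k,\tilde\kappa_k$ on $[0,1]$ such that, for each $k\in\mathbb Z$ and uniformly in $p$,

$$K_{p,p+k}=\kappa_k(p/2N)+(-1)^p\,\tilde\kappa_k(p/2N)+o(1).$$

Assumption (A) is a smooth form of the monotonicity assumption in [1]. The staggered term in (B) lets the diagonal and off-diagonal entries fluctuate differently. The *power spectrum* is

$$S(x,\theta)=\sum_{k\in\mathbb Z}\kappa_k(x)\,e^{ik\theta}.$$

It is continuous and even in $\theta$. Testing $K$ on long plane waves shows that $S\ge c$.

Let $E\in(E_-(0),E_+(0))$ with $E\ne a(1)$. Then $E$ leaves the local band at a unique *turning point* $x_E\in(0,1)$. For $x<x_E$ define $\theta\in(0,\pi)$, $v$ and $\rho_x$ by

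$$E=a(x)+2b(x)\cos\theta,\qquad v=2b(x)\sin\theta,\qquad \rho_x(E)=\int_x^{x_E}\frac{dx'}{\pi v(x',E)}.$$

By (A), $v^2\asymp x_E-x$. The noise has operator norm $o(1)$ in probability, so $\rho=\rho_0$ is the limiting density of states [1, 11].

We call such an energy *regular* if the set $\{x:a(x)=E\}$ has measure zero. All but countably many energies in $(E_-(0),E_+(0))$ are regular.

## 4 From the covariance to the level statistics

For a regular energy $E$, define

$$s(x)=\int_0^x\frac{4S(x',\theta(x',E))}{v(x',E)^2}\,dx',\qquad \int_{s(x)}^\infty f_E=\frac{\rho_x(E)}{\rho(E)}.\tag{4}$$

The function $s$ maps $[0,x_E)$ onto $[0,\infty)$. Differentiation gives $f_E(s(x))=v/(4\pi\rho S)$, so $f_E$ is a speed.

**Theorem 1.** *Assume (A) and (B), and let $E$ be regular. Then the point process $2\pi N\rho(E)\,(\operatorname{spec}H-E)$ converges in law to $\Xi_{f_E}$.*

Following [4], we solve the eigenvalue equation from both ends and match phases.

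### 4.1 The phase recursion

For $n<Nx_E$, let $\theta_n,v_n$ be the values of $\theta,v$ at $(n/N,E)$, and put $\Theta_n=\sum_{m<n}\theta_m$. Let $z=E+\mu/N$ with $\mu$ real and bounded. For a nonzero real solution of $b_{n+1}u_{n+1}+a_nu_n+b_nu_{n-1}=zu_n$, set

$$\Phi_n=b(n/N)\,u_n-e^{-i\theta_n}b_nu_{n-1},\qquad \Psi_n=e^{i\theta_n}\Phi_n .$$

These definitions give

$$u_n=\frac{2\operatorname{Im}\Psi_n}{v_n},\qquad b_{n+1}u_{n+1}=\frac{\operatorname{Im}(e^{i\theta_n}\Psi_n)}{\sin\theta_n}+\Big(\frac{\mu}{N}-\frac{\eta_{2n}}{\sqrt N}\Big)u_n .$$

Outside an event of probability $O(N^{-10})$, we have $|\eta_p|\le\log N$ for all $p$. Substituting into $\Phi_{n+1}$ and expanding, we then find

$$\Phi_{n+1}=\Psi_n+\frac{i}{v_n\sqrt N}\Big[\Big(\eta_{2n}-\frac{\mu}{\sqrt N}\Big)(\Psi_n-\bar\Psi_n)+\eta_{2n+1}\big(\cos\theta_n\,\Psi_n-e^{-i\theta_n}\bar\Psi_n\big)\Big]+\mathcal R_n\Psi_n .\tag{5}$$

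Here $\mathcal R_n$ is a real-linear map of norm $O\big((1+\eta_{2n}^2+\eta_{2n+1}^2)/(Nv_n^2)\big)$.

On the same event $b_{n+1}>0$, so $\operatorname{Im}\Phi_{n+1}$ and $\operatorname{Im}\Psi_n$ both have the sign of $u_n$. We lift $\gamma_n=\arg\Phi_n$ to the real line by placing $\gamma_{n+1}$ in the same interval $[j\pi,(j+1)\pi)$ as $\gamma_n+\theta_n$. Then $\lfloor\gamma_n/\pi\rfloor$ counts the sign changes of $u$.

Fix a small $\epsilon>0$, and put $x_0=x_E-\epsilon$ and $n_0=\lfloor Nx_0\rfloor$. Let $\gamma^{\rm L}(z)$ be the phase $\gamma_{n_0}$ of the solution with $u_{-1}=0$, $u_0=1$ and $\gamma_0=0$. Write $z_\lambda=E+\lambda/(2\pi N\rho(E))$. The appendix proves the following two lemmas.

**Lemma 1.** *Jointly for finitely many $\lambda$, the variables $2\gamma^{\rm L}(E)-2\gamma^{\rm L}(z_\lambda)$ converge in law to the solution $\alpha_\lambda(s(x_0))$ of (2) with speed $f_E$. The variable $2\gamma^{\rm L}(E)-2\Theta_{n_0}$ converges in law to a Gaussian of variance at least $s(x_0)$. It is asymptotically independent of any uniformly bounded sequence of functions of $(\eta_p)_{p\ge2n_0}$.*

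**Lemma 2.** *Let $H^\tau$ be the restriction of $H$ to the sites $n\ge n_0$, with $\tau\in\mathbb R$ added to its first diagonal entry. For fixed $\mu_0$, the expected number of its eigenvalues in $I=[E-\mu_0/N,E+\mu_0/N]$ is at most $C\mu_0\sqrt\epsilon+o(1)$, uniformly in $\tau$. The constant $C$ does not depend on $\epsilon$.*

### 4.2 Matching the two ends

*Proof of Theorem 1.* Let $\gamma^{\rm R}(z)$ be a continuous argument of $\Phi_{n_0}$ for the solution with $u_N=0$. It depends only on $(\eta_p)_{p\ge2n_0}$. By Sturm theory, $\gamma^{\rm L}$ decreases in $z$ and $\gamma^{\rm R}$ increases. The eigenvalues of $H$ are the points where $\gamma^{\rm R}-\gamma^{\rm L}\in\pi\mathbb Z$. The rescaled counting function is therefore

$$\Big\lfloor\frac{\omega_N+[2\gamma^{\rm L}(E)-2\gamma^{\rm L}(z_\lambda)]+[2\gamma^{\rm R}(z_\lambda)-2\gamma^{\rm R}(E)]}{2\pi}\Big\rfloor ,\tag{6}$$

where $\omega_N\in[0,2\pi)$ is $2\gamma^{\rm R}(E)-2\gamma^{\rm L}(E)$ modulo $2\pi$.

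Let $N\to\infty$ and then $\epsilon\to0$, so that $s(x_0)\to\infty$. By Lemma 1, the first bracket converges in law to $2\pi$ times the counting function of $\Xi_{f_E}$. By the same lemma, $\omega_N$ becomes uniform.

Prescribing $\gamma^{\rm R}$ modulo $\pi$ amounts to prescribing $\tau=b_{n_0}u_{n_0-1}/u_{n_0}$, and the solutions $z$ are then the eigenvalues of $H^\tau$. Integrate Lemma 2 over the prescribed angle. This shows that the expected increase of $\gamma^{\rm R}$ across $I$ is at most $\pi C\mu_0\sqrt\epsilon+o(1)$, so the second bracket tends to zero in probability.

A uniform $\omega_N$ avoids $0$ and $2\pi$. Hence (6) converges to the counting function of $\Xi_{f_E}$ in finite-dimensional distributions. ∎

## 5 From the level statistics to the speed

**Theorem 2.** *If $f$ and $\tilde f$ are speeds and $\Xi_f$ has the same law as $\Xi_{\tilde f}$, then $f=\tilde f$.*

Moments of the secular function obey linear equations, but the points fix this function only up to a constant factor. We will remove the factor by dividing by values far from the real axis.

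### 5.1 The secular function

For $z\in\mathbb C$, solve

$$dP^+=-\tfrac{iz}2fP^+ds+\tfrac12P^-dZ,\qquad dP^-=\tfrac{iz}2fP^-ds+\tfrac12P^+d\bar Z,\qquad P_0^\pm=1 .\tag{7}$$

Factoring out the propagator at $z=0$ leaves an ordinary differential equation linear in $z$. So $P_s^\pm$ are entire of exponential type and have no common zero. Also $P^-(z)=\overline{P^+(\bar z)}$. We need four further properties.

*Stationarity.* Let $\lambda$ be real. Multiplying $dZ$ by a deterministic phase shows that $P_s^+(\cdot+\lambda)$ has the law of $e^{-i\lambda t(s)/2}P_s^+(\cdot)$.

*Monotonicity.* By Itô's formula, $\Delta=|P^+|^2-|P^-|^2$ has no martingale part, and

$$\partial_s\Delta=-\tfrac12\Delta+f\operatorname{Im}z\,\big(|P^+|^2+|P^-|^2\big).\tag{8}$$

Thus $r=P^-/P^+$ satisfies $|r|<1$ in the upper half plane for $s>0$. An entire function $P$ of exponential type with $|P(\bar z)|<|P(z)|$ in that half plane is a locally uniform limit of polynomials with no zeros there [12, Chapters VII–VIII]. Consequently, for real $\lambda$,

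$$|P^\pm(\lambda+iu)|\le|P^+(\lambda+iy)|\qquad\text{whenever }|u|\le y.\tag{9}$$

*Growth.* For $\operatorname{Im}z\ge0$, Itô's formula also gives

$$Q_s(z):=e^{izt(s)/2}P_s^+(z)=\exp\Big(\tfrac12\int_0^s r\,dZ\Big).\tag{10}$$

In particular $\mathbb E\log|P_s^+(iy)|=yt(s)/2$. For $u\le s$ and real $p$, we have $\mathbb E|Q_s/Q_u|^p\le e^{p^2(s-u)/8}$.

*Behavior far from the axis.* Fix $s>0$ and $\lambda$, and take $z=\lambda+iy$ with $y\to\infty$. Then

$$\sup_{|\zeta|\le1}\Big|\frac1{Q_s\,(1+\zeta r_s)}-1\Big|\to0\quad\text{in }L^p\text{ for every }p<\infty.\tag{11}$$

To see this, integrate (8) to obtain

$$1-|r_s|^2\ge\int_0^s e^{-(s-u)/2}\,|Q_u/Q_s|^2\;yf(u)\,e^{-y(t(s)-t(u))}\,du .$$

Since $f>0$, the measure $yf(u)e^{-y(t(s)-t(u))}du$ tends to a unit mass at $s$. By (10), the right side tends to $1$ in $L^1$. By Jensen's inequality, its negative moments stay bounded. Hence $r_s\to0$ in probability, and $(1-|r_s|)^{-1}$ is bounded in every $L^p$. This holds at every positive time, so (10) gives $Q_s\to1$, and (11) follows.

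Now let $\omega$ be an independent uniform angle, and define the secular function

$$D_T(z)=e^{i\omega}P_T^+(z)+e^{-i\omega}P_T^-(z).$$

Its zeros are real and simple, because $|r|<1$ above the real axis and $|r|=1$ on it.

For real $\lambda$, the phase $\phi_\lambda=-2\arg P^+(\lambda)$ obeys $d\phi_\lambda=\lambda f\,ds-\operatorname{Im}(e^{i\phi_\lambda}dZ)$. So $\alpha_\lambda=\phi_\lambda-\phi_0$ solves (2), driven by $\int e^{i\phi_0}dZ$. The zeros of $D_T$ have counting function $\lfloor(\alpha_\lambda(T)+\omega')/2\pi\rfloor$, with $\omega'$ uniform on $[0,2\pi)$ and independent of $Z$. They therefore have intensity at most $1/2\pi$, and they converge in law to $\Xi_f$ as $T\to\infty$.

### 5.2 Duality with an exclusion process

Fix $k\ge1$, and call $\sigma\in\{\pm1\}^{2k}$ *balanced* if $\sum_j\sigma_j=0$. Let $\sigma(s)$ be the stationary Markov chain on balanced configurations in which each pair of sites exchanges spins at rate $1/2$.

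Fix one balanced configuration $\varsigma$. For $\lambda\in\mathbb R^{2k}$ and $y>0$, put $w_j=\lambda_j+i\varsigma_jy$ and

$$\Gamma_y(\lambda)=\mathbb E\prod_{\xi\in\Xi_f}\ \prod_{j=1}^{2k}\frac{\xi-\lambda_j}{\xi-w_j}.$$

The factor belonging to $\xi$ has modulus at most $1$ and equals $1+O(\xi^{-2})$. So $\Gamma_y$ is well defined, $\Gamma_y(0)>0$, and $\Gamma_y$ depends only on the law of $\Xi_f$.

**Proposition.** *For every speed $f$,*

$$\lim_{y\to\infty}\frac{\Gamma_y(\lambda)}{\Gamma_y(0)}=e^{\frac i2\varsigma\cdot\lambda}\;\mathbb E\exp\Big(-\frac i2\int_0^\infty f(s)\,\sigma(s)\cdot\lambda\,ds\Big).\tag{12}$$

*Proof.* Let $\Gamma_{y,T}(\lambda)=\mathbb E\prod_jD_T(\lambda_j)/D_T(w_j)$. Since $\sum w_j=\sum\lambda_j$, the exponential factors in the Hadamard product of $D_T$ cancel. Thus $\Gamma_{y,T}$ is the functional $\Gamma_y$ applied to the zeros of $D_T$. The intensity bound controls distant zeros uniformly in $T$, so $\Gamma_{y,T}\to\Gamma_y$.

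Fix $0<s<T$, and write $t=t(s)$ and $\epsilon=1-t$. Splitting the evolution at time $s$ gives

$$D_T=A^+P_s^++A^-P_s^-,$$

with $A^\pm$ independent of $P_s^\pm$. The transposed propagator solves (7) with time reversed and $Z$ conjugated. After a rotation of the noise, $(A^+,A^-)$ therefore has the law of $(e^{i\omega}\hat P^+,e^{-i\omega}\hat P^-)$. Here $\hat P$ is independent of $\omega$ and solves (7) for a time $T-s$ with $f(T-\cdot)$ in place of $f$. In particular, stationarity, (9) and the growth formula apply to $|A^\pm|$.

*The denominators.* If $\varsigma_j=1$, then at the point $w_j$ we have

$$D_T=A^+e^{-iw_jt/2}\,Q_s\,(1+\zeta r_s),\qquad |\zeta|=|A^-/A^+|\le1 .$$

If $\varsigma_j=-1$, we use the complex conjugate of this formula. Define

$$\psi_s(\sigma)=\mathbb E\prod_jP_s^{\sigma_j}(\lambda_j),\qquad \chi(\sigma)=\mathbb E\prod_j\frac{A^{\sigma_j}(\lambda_j)}{A^{\varsigma_j}(w_j)},\qquad m=\mathbb E\Big|\frac{A^+(0)}{A^+(iy)}\Big|^{2k}>0.$$

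By Hölder's inequality and stationarity, the product inside $\chi$ has absolute mean at most $m$. The supremum in (11) is independent of $A^\pm$. Expanding the numerators, we get

$$\Gamma_{y,T}(\lambda)=e^{-kyt+\frac{it}2\varsigma\cdot\lambda}\Big[\sum_{\sigma\in\{\pm1\}^{2k}}\psi_s(\sigma)\chi(\sigma)+m\,o(1)\Big],\tag{13}$$

where $o(1)\to0$ as $y\to\infty$, uniformly in $T$.

*The evolution after time $s$.* Averaging over $\omega$ gives $\chi(\sigma)=0$ unless $\sigma$ is balanced. For balanced $\sigma$ and $\lambda=0$, we have $\chi(\sigma)=m$. We claim that for balanced $\sigma$, fixed $\lambda$ and $y>2/\epsilon$,

$$\chi(\sigma)=m\,(1+O(\epsilon)),\tag{14}$$

with a constant depending only on $k$ and $\lambda$.

For either sign, regard $G(z)=A^\pm(z)/A^+(z+iy)$ as an analytic function with values in $L^{2k}$. Its norm depends only on $\operatorname{Im}z$. By (9), the norm is at most $1$ on the strip $|\operatorname{Im}z|\le y/2$. By Jensen's inequality and the growth formula, $\|G(0)\|\ge e^{-\epsilon y/2}$. The three lines theorem now gives, on that strip,

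$$\|G(z)\|\le\|G(0)\|^{1-2|\operatorname{Im}z|/y}\le e^{\epsilon|\operatorname{Im}z|}\,\|G(0)\| .$$

Cauchy's estimate on circles of radius $1/\epsilon$ yields $\|G(\lambda_j)-G(0)\|\le e\,\epsilon\,|\lambda_j|\,m^{1/2k}$. Each factor in $\chi$ is such a $G(\lambda_j)$ or its conjugate, so Hölder's inequality proves (14).

*The evolution before time $s$.* In (7), only factors of opposite sign have nonzero covariation. Writing $\sigma^{jl}$ for $\sigma$ with spins $j$ and $l$ exchanged, we find

$$\partial_s\psi_s(\sigma)=-\tfrac i2f(s)\,(\sigma\cdot\lambda)\,\psi_s(\sigma)+\tfrac12\sum_{\sigma_j=1,\ \sigma_l=-1}\psi_s(\sigma^{jl}).$$

On balanced configurations, the last term is the generator of the exclusion process plus $k^2/2$. The Feynman–Kac formula gives $|\psi_s(\sigma)|\le e^{k^2s/2}$ and

$$\sum_{\sigma\text{ balanced}}\psi_s(\sigma)=\binom{2k}{k}e^{k^2s/2}\;\mathbb E\exp\Big(-\frac i2\int_0^sf(u)\,\sigma(u)\cdot\lambda\,du\Big).$$

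Insert this and (14) into (13), and divide by the same expression at $\lambda=0$. The factor $m$ cancels. Letting $T\to\infty$, then $y\to\infty$, then $s\to\infty$ gives (12). ∎

### 5.3 Reading off the speed

*Proof of Theorem 2.* By (12), the law of $\Xi_f$ determines, for every $k$, the joint law of the occupation times

$$Y_j=\int_0^\infty f(s)\,\mathbf 1\{\sigma_j(s)=1\}\,ds .$$

We first reduce to a single particle. Let $h(s)$ be the number of negative spins on the first $k-1$ sites. Weight the law of the process by

$$\exp\Big(-M\sum_{j<k}(1-Y_j)\Big)=\exp\Big(-M\int_0^\infty fh\Big).$$

Fix $s$, and let $\Omega$ be the event that $h=0$ on $[0,s]$. The process $h$ is itself a birth and death chain. By monotone coupling, the conditional mean of $\exp(-M\int_s^\infty fh)$ is largest when $h(s)=0$. Call this largest value $p_M$.

The weight of $\Omega$ is $\mathbb P(\Omega)p_M$. Since $f>0$, the weight of its complement is $o(p_M)$ as $M\to\infty$. On $\Omega$, the other $n=k+1$ sites carry one positive spin. Under the weighted law given $\Omega$, this spin moves during $[0,s]$ as a stationary walk whose position is resampled uniformly at rate $n/2$.

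Times after $s$ contribute at most $1-t(s)$ to each $Y_j$, and $s$ is arbitrary. So the weighted law of $(Y_j)_{j\ge k}$ converges to the law of the occupation times of this walk. That law is therefore determined for every $n\ge2$.

Label the $n$ sites by the $n$th roots of unity, and call the walk $\zeta(s)$. Let $R_m$ be the maximum minus the minimum of $m$ independent samples from $f$. For $2\le m\le n$,

$$\mathbb E\Big[\Big(\int f\zeta\Big)^{m-1}\int f\zeta^{1-m}\Big]=\mathbb E\,e^{-nR_m/2}.$$

Indeed, the product of the $m$ factors equals $1$ if no resampling separates their times. Otherwise one group of factors contributes $\mathbb E\zeta^j=0$, with $1\le j\le m-1$. These moments, for all $n\ge m$, determine the law of $R_m$.

The last step is elementary. Let $q:[0,1)\to[0,\infty)$ be the inverse of $t$. For $0<u<1-p$, put $d_p(u)=q(1-u)-q(1-p-u)$. For bounded continuous $F$,

$$\mathbb EF(R_m)=m(m-1)\int_0^1p^{m-2}\int_0^{1-p}F(d_p(u))\,du\,dp .$$

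The inner integral is continuous in $p$ and we know all its moments. We therefore know the decreasing rearrangement $d_p^*$ of $d_p$ for each $p\in(0,1)$.

The function $d_p$ is bounded outside any neighborhood of $0$. As $u\to0$ it equals $q(1-u)-q(1-p)+o(1)$, and $q(1-u)$ increases to infinity. Hence $d_p^*$ has the same asymptotics, and

$$\lim_{u\to0}\big[d_p^*(u)-d_{p'}^*(u)\big]=q(1-p')-q(1-p).$$

Since $q(0)=0$, this determines $q$, and with it $f$. ∎

## 6 Wigner–Dyson statistics and the saddle point covariance

**Theorem 3.** *Consider chains satisfying (A) and (B).*

1. *Two chains have the same $a$, $b$ and $S$ if and only if they have the same density of states and the same limiting point process at a dense set of energies regular for both.*
2. *The limit at a regular energy $E$ is Sine$_\beta$ if and only if (1) holds for all $0\le x<x_E$, with $\theta=\theta(x,E)$ and $v=v(x,E)$.*

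*Proof.* One direction of the first statement is Theorem 1. For the other, we first recover the profile from $\rho$ by a standard argument (compare [13]).

The measure $\nu_x=\rho_x(E)\,dE$ is the integral, over $x'\in[x,1]$, of the arcsine laws of the local bands. It has mass $1-x$ and support $[E_-(x),E_+(x)]$. The bands are nested, so the function $U(E)=\int\log|E-y|\,(\nu_0-\nu_x)(dy)$ attains its minimum at every point of this support.

If a second profile has the same $\nu_0$, it follows that $\int(U-\tilde U)\,d(\nu_x-\tilde\nu_x)\le0$. This integral is the logarithmic energy of $\nu_x-\tilde\nu_x$, a measure of total mass zero. It is positive unless $\nu_x=\tilde\nu_x$, so the bands agree.

Theorem 2 now gives $f_E$ on the dense set of energies. Then (4) gives $s(x)$, and its derivative gives $S(x,\theta(x,E))$. Continuity and evenness determine $S$.

For the second statement, Theorems 1 and 2 show that the limit is Sine$_\beta$ exactly when $f_E$ is (3). By (4), this means $s(x)=\frac4\beta\log(\rho/\rho_x)$. Differentiating gives (1). ∎

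### 6.1 The saddle point kernel

Let $V$ be a polynomial. Write $\langle\cdot\rangle$ for the average over $y=a+2b\cos\phi$ with $\phi$ uniform. The saddle point equations of [1] are

$$\langle V'(y)\rangle=0,\qquad\langle(y-a)V'(y)\rangle=4(1-x).\tag{15}$$

Define the polynomial

$$h_x(z)=\Big\langle\frac{V'(z)-V'(y)}{z-y}\Big\rangle .$$

Expand $V=\sum_nw_n(E-a)^n$. In the variables $\eta$, the local inverse covariance found in [1, Section 5.2] has entries

$$\frac\beta4\sum_nnw_nb^{n-2}C^{n-2}_{|p-q|},\qquad C^m_l=\sum_{j=0}^m\binom{j}{j/2}\binom{m-j}{(m-j+l)/2},$$

where binomials with non-integer arguments vanish. We have $\sum_lC^m_{|l|}e^{il\theta}=\sum_j\binom j{j/2}(2\cos\theta)^{m-j}$ and $\langle(y-a)^j\rangle=b^j\binom j{j/2}$. So the symbol of this kernel is $\frac\beta4h_x(a+2b\cos\theta)$. The covariance of [1] therefore has $\tilde\kappa=0$ and

$$S(x,\theta)=\frac{4}{\beta\,h_x(a+2b\cos\theta)}.\tag{16}$$

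As in [1, Section 6], we make it a symmetric matrix by setting $K_{pq}=\frac12[\kappa_{p-q}(p/2N)+\kappa_{p-q}(q/2N)]$.

**Theorem 4.** *Suppose (15) has a solution that is continuous on $[0,1]$, is $C^2$ with $b>0$ on $[0,1)$, and has $b(1)=0$. Suppose also that $h_x>0$ on $[E_-(x),E_+(x)]$ for all $x\in[0,1]$. These conditions hold if $\min V''>0$.*

*Then the Gaussian chain with this mean and covariance has Sine$_\beta$ statistics at every regular energy. Any chain with the same mean that satisfies (B) has this property if and only if its power spectrum is (16).*

*Proof.* Let $R(z)=\sqrt{(z-a)^2-4b^2}$, so that $\langle(z-y)^{-1}\rangle=1/R$. By (15), as $z\to\infty$,

$$h_xR=V'(z)-\frac{4(1-x)}{z}+O(z^{-2}).$$

The expression $R\,\partial_x(h_xR)=R^2\partial_xh_x+\frac12h_x\,\partial_xR^2$ is a polynomial in $z$. It tends to $4$ at infinity, so it equals $4$.

At $z=E_\pm$ this identity gives $E_\pm'=\mp2/(b\,h_x(E_\pm))$, which proves (A). Inside the band it gives $\partial_x(h_xv)=-4/v$. Integrating up to the turning point, we find $\rho_x=h_xv/4\pi$. Thus (1) is the same as (16).

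The symbol (16) is positive and analytic in a fixed strip, so its Fourier coefficients decay exponentially. Choose $0<c<\min S$. For $q\in\mathbb Z$, let $T_{pq}$ be the $(p-q)$th Fourier coefficient of $\sqrt{S(p/2N,\cdot)-c}$. The Schur test gives $\|K-c-TT^{\mathsf T}\|\to0$, which proves (B). Now apply Theorem 3.

Finally, let $\min V''>0$. Then (15) describes the minimizer of $\langle V\rangle-4(1-x)\log b$. The Hessian is positive definite, so the minimizer is smooth for $x<1$. We have $2b^2\min V''\le4(1-x)$, so $b\to0$ and $a\to\arg\min V$ as $x\to1$. Also $h_x\ge\min V''$. ∎

### 6.2 Examples

For $V=E^2$ we find $b^2=1-x$ and $S=2/\beta$. Independent coefficients with this mean, and with positive continuous variance profiles, give Sine$_\beta$ at every regular energy exactly when

$$N\,(\operatorname{Var}a_n+4\operatorname{Var}b_n)\to4/\beta .$$

The relation $\operatorname{Var}a_n=4\operatorname{Var}b_n$ found in [1] says that $\tilde\kappa_0=0$. It has no effect on these limits.

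For $V=E^2+gE^4$ with $g>0$, we find

$$a=0,\qquad b^2+6gb^4=1-x,\qquad S=\frac{2/\beta}{1+4gb^2(2+\cos2\theta)} .$$

Here $S$ depends on $\theta$, so no choice of independent variances can work. The same obstruction holds much more generally.

**Corollary.** *Assume (A) and (B), with $\kappa_k\equiv0$ for all large $|k|$. Suppose the limit is Sine$_\beta$, with the same $\beta$, at every regular energy. Then $\kappa_k\equiv0$ for $|k|>2$, and $\rho$ is a semicircle density divided by a polynomial of degree at most two. If the coefficients are independent, $\rho$ is a semicircle density.*

*Proof.* Write $S=\Pi_x(E)$, a polynomial of bounded degree in $E=a+2b\cos\theta$. By (1) and interpolation, its coefficients are $C^1$ in $x$. Differentiating $\rho_x=v/(\pi\beta\Pi_x)$ gives

$$\beta\,\Pi_x^2=v^2\,\partial_x\Pi_x-\tfrac12\Pi_x\,\partial_xv^2 .$$

Let $d$ be the largest degree of $\Pi_x$ for $x\in[0,1)$. Since $v^2$ is quadratic in $E$, we get $2d\le d+2$, so $d\le2$. Setting $x=0$ gives the form of $\rho$. Independent coefficients have $d=0$. ∎

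The sextic example $V_s$ of [1] lies outside Theorem 4. There $h_{1/2}(E)=\frac45(E^2-2)^2$ vanishes at the band edges, so the saddle point variance is infinite at $x=1/2$.

## 7 Discussion

A wave of energy $E$ is reflected at position $x$ by the noise at wavenumber $\theta(x,E)$. The level statistics at $E$ record the strength of this reflection at every point before the turning point. Wigner–Dyson statistics require it to be inversely proportional to the density of states still ahead of the wave. Under the hypotheses of Theorem 4, the saddle point covariance has this property at every energy, and any change in its power spectrum changes the statistics at some energy.

Our results concern convergence in law of local point processes. We have not proved convergence of the spectral form factor or of the spread complexity. Theorem 3 supports the proposal in [2] that the Lanczos covariance detects quantum chaos, but it concerns Gaussian chains and does not prove that proposal for physical Hamiltonians.

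Two extensions remain open here. One is the degenerate point in $V_s$. The other is the case of chains without a turning point. Their speeds live on a finite interval, and reversing the chain shows that one can at best recover them up to reflection.

## Appendix: Estimates for the phase recursion

Gram–Schmidt orthogonalization gives independent standard Gaussians $g_q$, generating the same filtration as $\eta$, such that

$$\eta_p=\sum_{k=0}^p\Lambda_{p,k}\,g_{p-k},\qquad|\Lambda_{p,k}|\le Ce^{-ck}.\tag{17}$$

To check the bound, conjugate a leading principal submatrix of $K$ by $\operatorname{diag}(e^{\delta p})$. This changes it by $O(|\delta|)$ in norm, so its inverse decays exponentially, uniformly in its size. The last row of the inverse gives the coefficients of $g_q$ in terms of $\eta$, up to a bounded factor. The bound on $\Lambda_{p,k}=\mathbb E\,\eta_pg_{p-k}$ follows.

### Proof of Lemma 1

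We use the following case of [14, Theorems 2.2 and 5.4]. Let $Y_N=M_N+V_N$ be matrix-valued processes on a compact interval, converging in law to a continuous $Y$. Suppose that $M_N$ is a martingale, and that the quadratic variation of $M_N$ and the total variation of $V_N$ have bounded means. Then stochastic integrals of jointly convergent adapted integrands against $Y_N$ converge. Also, the solutions of $dX=dY_N\,X_-$ converge jointly with $Y_N$ to the solution of $dX=dY\,X$.

For $n\le n_0$, the velocity $v_n$ is bounded below. In (5), $N\mathcal R_n$ is then a polynomial of degree at most two in $(\eta_{2n},\eta_{2n+1})$, up to $O(N^{-1/2}\log^3N)$. Its coefficients are continuous in $n/N$ and do not depend on $\mu$.

Put $X_n=e^{-i\Theta_n}\Phi_n/\Phi_0$. Up to errors whose total variation tends to zero, (5) reads $X_{n+1}=(1+L_n+J_n)X_n$. Here $J_n$ collects the terms of order $1/N$, and $L_nX=i\,\Delta B_n\,X+\Delta W_n\,\bar X$, with

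$$\Delta B_n=\frac{\eta_{2n}+\cos\theta_n\,\eta_{2n+1}}{v_n\sqrt N},\qquad\Delta W_n=-ie^{-2i\Theta_{n+1}}\,\frac{\eta_{2n}+e^{-i\theta_n}\eta_{2n+1}}{v_n\sqrt N}.$$

*The noise.* In $\sum\Delta W_n$, the variable $\eta_p$ carries a phase $e^{-i\vartheta_p}$ with $\vartheta_{p+1}-\vartheta_p=\theta(p/2N,E)+O(1/N)$.

The average of a continuous function against a phase tends to zero if the limiting phase increment avoids $2\pi\mathbb Z$ almost everywhere. This follows by summing geometric series over long blocks. It applies to $(-1)^p$, to $(\pm1)^pe^{-i\vartheta_p}$ and to $(\pm1)^pe^{-2i\vartheta_p}$. The last case uses regularity of $E$, which says that $\theta\ne\pi/2$ almost everywhere.

The partial sums of $(\Delta B_n,\Delta W_n)$ are Gaussian and tight. By (B) and these cancellations, they converge to independent Gaussian martingales $B$ and $W$, with

$$d\langle W,W\rangle=0,\qquad d\langle W,\bar W\rangle=2Sv^{-2}\,dx .$$

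*The martingale correction.* We use Gordin's decomposition. Let $U_n$ be the conditional mean of $\sum_{n\le m<n_0}L_m$ given $(\eta_p)_{p<2n}$. By (17), $\max_n\|U_n\|\le N^{-1/2}\log N$ with probability tending to one. We may stop the processes if this bound, or the bound on $\eta$, fails.

The maps $\Delta M_n=L_n+U_{n+1}-U_n$ are martingale differences. The variable $\tilde X_n=(1+U_n)X_n$ satisfies

$$\tilde X_{n+1}-\tilde X_n=\big(\Delta M_n+J_n+U_{n+1}L_n+U_{n+1}J_n\big)(1+U_n)^{-1}\tilde X_n .$$

The terms $U_{n+1}J_n$ have negligible sum. The terms $J_n+U_{n+1}L_n$ are $O(1/N)$ in $L^2$. By Wick's formula their covariances are $O(N^{-2}e^{-c|n-m|})$, so their partial sums are uniformly close to their means.

These means are $\mathbb EJ_n+\sum_{m>n}\mathbb E\,L_mL_n$. Their antilinear parts carry the phase $e^{-2i\Theta_n}$ and average to zero. Their complex-linear parts sum to $\int(\ell(x)-i\mu/v)\,dx$ in the limit, where $\ell$ is deterministic and does not depend on $\mu$.

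The cited theorem first removes the factor $(1+U_n)^{-1}$. It then gives convergence, jointly in finitely many $\mu$, to the solution of

$$dX=iX\,dB+\bar X\,dW+(\ell-i\mu/v)X\,dx .$$

This solution never vanishes, so the lifted arguments converge too. The limit $\varphi_\mu=-2\arg X$ obeys

$$d\varphi_\mu=(2\mu/v-2\operatorname{Im}\ell)\,dx-2\,dB-2\operatorname{Im}(e^{i\varphi_\mu}dW).$$

Take $\mu=\lambda/2\pi\rho(E)$ and change time to $s(x)$. Then $\varphi_\mu-\varphi_0$ solves (2) with $dZ=2e^{i\varphi_0}dW$. The martingale part of $\varphi_0$ has the deterministic bracket $s(x)+4\langle B\rangle$, so $\varphi_0(x_0)$ is Gaussian with variance at least $s(x_0)$.

*Independence.* A unit-variance linear combination of $(\eta_p)_{p\ge2n_0}$ has bounded coefficients, since $K\ge c$. Its covariance with any partial sum of $(\Delta B_n,\Delta W_n)$ is therefore $O(N^{-1/2})$. So each partial sum is within $O(N^{-1/2})$, in $L^2$, of a Gaussian independent of $(\eta_p)_{p\ge2n_0}$. Since $\varphi_0$ is a measurable function of $(B,W)$, the last claim follows. ∎

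### Proof of Lemma 2

We may assume $E=E_+(x_E)$. Otherwise, replace $H$ by $-H$ and flip the signs of alternate basis vectors. Let $\mathcal N(A,z)$ be the number of eigenvalues of a matrix $A$ above $z$, and put $d_0=N^{2/5}$.

*Step 1: a block version of Wegner's estimate [15].* Let $\mathcal B$ be an interval of sites in $\{n\ge n_0\}$. Let $\Pi_{\mathcal B}$ be the projection onto it, $H_{\mathcal B}$ the restriction of $H$, and $\mathbf e$ the indicator of $\{2n:n\in\mathcal B\}$. The Gaussian variable

$$w=\frac{\mathbf e\cdot K^{-1}\eta}{\sqrt N\;\mathbf e\cdot K^{-1}\mathbf e}$$

is independent of $H^\tau-w\Pi_{\mathcal B}$, and $\operatorname{Var}w\ge c/(N|\mathcal B|)$.

First-order perturbation theory gives $\partial_w\int_I\mathcal N(H^\tau,z)\,dz=\operatorname{Tr}\Pi_{\mathcal B}\mathbf 1_I(H^\tau)$ for almost every $w$. Cutting the bonds at the ends of $\mathcal B$ and removing $\tau$ changes $\mathcal N$ by a bounded amount. What remains is $\mathcal N(H_{\mathcal B},z)$ plus a term independent of $w$. Gaussian integration by parts and the Cauchy–Schwarz inequality now give

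$$\mathbb E\operatorname{Tr}\Pi_{\mathcal B}\mathbf 1_I(H^\tau)\le C\mu_0\sqrt{|\mathcal B|/N}\,\Big(1+\sup_{z\in I}\sqrt{\operatorname{Var}\mathcal N(H_{\mathcal B},z)}\Big).\tag{18}$$

*Step 2: before the turning point.* Let $\mathcal B=\{n\ge n_0:d\le Nx_E-n<2d\}$ with $d\ge d_0$. We show that the variance in (18) is bounded.

Start the phase recursion at the first site $n_1$ of $\mathcal B$, with $u_{n_1-1}=0$ and $\gamma_{n_1}=0$. By Sturm's theorem, $\pi\mathcal N(H_{\mathcal B},z)$ equals the final phase up to $O(1)$. On $\mathcal B$ we have $Nv_n^2\asymp d$, so (5) gives

$$\gamma_{n+1}=\gamma_n+\theta_n+d^{-1/2}\sum_{p\in\{2n,2n+1\}}\eta_pF_p(\gamma_n)+O\Big(\frac{1+\eta_{2n}^2+\eta_{2n+1}^2}{d}\Big).$$

The functions $F_p$ are deterministic, uniformly bounded and uniformly Lipschitz. At a step where $|\eta_{2n}|$ or $|\eta_{2n+1}|$ exceeds $\log N$, define $\gamma_{n+1}$ by this formula without the error term. This changes nothing outside an event of probability $O(N^{-10})$. The error terms sum to $O(1)$ in $L^2$.

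In the remaining sum, insert (17) and fix the lag $k$. Replace $\gamma_n$ by $\gamma_{n'}+\theta_{n'}+\dots+\theta_{n-1}$, where $n'=\max(n-k,n_1)$. This variable depends only on the $g_q$ with $q<p-k$, and it differs from $\gamma_n$ by $O(kd^{-1/2})$ in $L^4$.

After the replacement, $d^{-1/2}\sum_p\Lambda_{p,k}\,g_{p-k}F_p$ is a martingale of $L^2$ norm $O(e^{-ck})$. The replacement itself costs $O(ke^{-ck})$ in $L^2$. Summing over $k$ bounds the variance.

Apply (18) to these blocks, with $d=2^jd_0\le\epsilon N+1$. Apply it also to each single site within $2d_0$ of $Nx_E$, where the variance is at most $1$. We obtain

$$\mathbb E\sum_{n_0\le n\le Nx_E+2d_0}\mathbf 1_I(H^\tau)_{nn}\le C\mu_0\big(\sqrt\epsilon+N^{-1/10}\big).\tag{19}$$

*Step 3: beyond the turning point.* For $u$ supported on $n\ge Nx_E+d_0$, and with $b_N=0$,

$$u\cdot Hu=\sum_n(a_n+b_n+b_{n+1})u_n^2-\sum_nb_n(u_n-u_{n-1})^2 .$$

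Since $b$ decreases, the mean of $a_n+b_n+b_{n+1}$ is at most $E_+(n/N)\le E-cd_0/N$. We control its fluctuation $\xi_n$ by summation by parts, as in [16].

Fix $x_1\in(x_E,1)$. Beyond $Nx_1$, both $\xi_n$ and the negative part of $b_n$ are $O(N^{-1/2}\log N)$, which is negligible compared with $E-E_+(x_1)$.

Cover the sites before $Nx_1$ by consecutive blocks of length $m=\lceil N^{1/3}\rceil$. On these blocks $b_n\ge c_1>0$. Outside an event of probability $O(N^{-10})$, all partial sums of $\xi_n$ within a block have modulus at most $\delta=N^{-1/3}\log N$. With sums and norms taken over one block,

$$\Big|\sum\xi_nu_n^2\Big|\le\delta\big(\|u\|^2/m+4\|u\|\,\|\nabla u\|\big)\le c_1\|\nabla u\|^2+CN^{-2/3}\log^2N\,\|u\|^2 .$$

Since $d_0/N=N^{-3/5}$ dominates the last coefficient, we conclude that $u\cdot(z-H)u\ge c\,(d_0/N)\|u\|^2$ for all $z\in I$.

Now let $u$ be a unit eigenvector of $H^\tau$ with eigenvalue $z\in I$. Let $\chi$ be the cutoff that rises linearly from $0$ at $Nx_E+d_0$ to $1$ at $Nx_E+2d_0$. Then

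$$c\,\frac{d_0}N\,\|\chi u\|^2\le\chi u\cdot(z-H)\chi u=\sum_nb_n(\chi_n-\chi_{n-1})^2u_nu_{n-1}\le\frac C{d_0^2}.$$

Hence $\|\chi u\|^2=O(N^{-1/5})$. Every such eigenvector therefore has at least half its mass on the sites counted in (19). The exceptional event contributes $O(N^{-9})$ to the expected count, and the lemma follows. ∎
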